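\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spr}{\operatorname{spr}}

\title{Moment stability of a stochastic network control system with several renewal links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Network Control System (NCS) often closes its loop over several links, each with its own random schedule. For one renewal link, stability and steady-state moments can be read from finite matrices. Here we treat a noisy linear plant with any number of independent stationary renewal links. Their intervals have densities, finite means and well-defined exponential tail rates, which may be zero or infinite. We attach a number $\rho_S$ to each set $S$ of links that may fall silent together. If the noise is nondegenerate and no nonempty set has $\rho_S=1$, the moments of a given even order are bounded if and only if all these numbers are below one. The boundary case is settled under additional tail conditions, which hold, for example, when all links are log-normal. The numbers needed for the test are limits of spectral radii of finite matrices, and when the test is passed we obtain the exact steady-state mean and covariance. Finally, sufficiently fast links keep the second moments bounded if the continuous loop is mean-square stable after the removal of any set of heavy-tailed links. With nondegenerate noise, they fail to do so if one such removal makes it exponentially unstable in mean square.
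\end{abstract}

\section{Introduction}

The actuators of a Network Control System (NCS) are often served by different communication links. Each link delivers a new input at random times, and its actuator holds the old input in between. A long silence on one link therefore leaves the other links to control the plant alone, and silences on different links can overlap. Whether the fluctuations of the plant stay bounded depends on how likely these outages are and on how the system behaves during them.

Soltani and Singh \cite{ss17} studied a linear stochastic plant with one noisy renewal link. They stated eigenvalue conditions for bounded first and second moments, gave the steady-state moments, and proposed the case of several links for future work. Systems driven by one renewal process are also treated in \cite{ht06,ahs12,ahs13s,ss17a,lcld26}, and Markov regenerative systems in \cite{op15}. These analyses restart at the renewal times. With two non-exponential links, a transmission on one link does not erase the memory of the other. Accordingly, \cite{ss17b} combines Poisson resets with one general renewal process and leaves two general ones open.

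The closest earlier result is that of Antunes, Hespanha and Silvestre \cite{ahs13}. For noise-free systems with several renewal links, they showed that mean exponential stability is equivalent to an integral operator having spectral radius below one. That form of stability is impossible as soon as one link is heavy-tailed, for example log-normal, because the probability that an input is still being held decays more slowly than any exponential. The moments of the noisy system may nevertheless be bounded. Lamperski \cite{lam14} also considers several clocks, but excludes heavy tails and proposes a criterion involving only the mean intervals. We do not use it, since the exact condition involves more than the mean even for one link; see \eqref{scalar}.

Here we give conditions for bounded moments of every even order, for any number of links with light or heavy tails. They consist of one inequality for each set of silent links. They are necessary and sufficient when the noise is nondegenerate, with extra tail assumptions needed only if one of the inequalities is an equality. We also derive the steady-state mean and covariance, and explicit conditions for fast links. The use of an integral operator on functions of the timers follows \cite{ahs13}. Our operator advances by rounds in which every link transmits, and this retains a spectral gap under heavy tails. The induction over subsets of links is modeled on the cluster decompositions behind the HVZ theorem for many-body operators \cite{rs78}.

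Section II formulates the model, Section III states the results, and Section IV applies them to examples. Section V concludes, and the proofs are in the Appendix.

\section{Stochastic control over several links}

Let $\cL=\{1,\dots,L\}$ be the set of links. The plant state $x\in\mathbb R^n$ obeys
\begin{equation}\label{plant}
dx=\Big(\hat a+Ax+\sum_{i\in\cL}B_iu_i\Big)dt+C\,dw_0+\sum_l(\hat c_l+D_lx)\,dw_l ,
\end{equation}
where $w_0$ is a standard vector Wiener process and the finitely many $w_l$ are standard scalar ones. The input $u_i$ is constant until link $i$ transmits, and is then reset as
\begin{equation}\label{reset}
u_i\mapsto K_ix+\eta_i .
\end{equation}
The channel noise $\eta_i$ is drawn afresh at each transmission, with mean zero and covariance $\Sigma_i$. We fix an even integer $p\ge2$ and assume $\av{|\eta_i|^p}<\infty$, where $\av{\cdot}$ denotes expectation. We write $\av{Z;E}$ for the expectation of $Z$ on an event $E$, and $\|\cdot\|$ for the Frobenius norm. The plant and control law of \cite{ss17} correspond to $L=1$.

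The transmission times of the links form stationary renewal processes. These processes and all the noises are mutually independent. The interval $T_i$ of link $i$ has a density $f_i$, a finite mean, and survival function $\bar F_i(t)=\mathbb P(T_i>t)$. We assume that the tail rate
\[
\lambda_i=\lim_{t\to\infty}-t^{-1}\log\bar F_i(t)\in[0,\infty]
\]
exists, and put $\lambda_S=\sum_{i\in S}\lambda_i$. A link is \emph{heavy} if $\lambda_i=0$ and \emph{light} otherwise. The timer $\tau_i$ is the time since link $i$ last transmitted, and the timers have joint density $\pi(\tau)=\prod_i\bar F_i(\tau_i)/\av{T_i}$.

Let $y=(x,u_1,\dots,u_L)$. We say that the moments of order $p$ are \emph{bounded} if $\sup_{t\ge0}\av{|y(t)|^p}<\infty$ for every deterministic $y(0)$. For necessity only, we use the nondegeneracy condition
\begin{equation}\label{nd}
\Sigma_i\succ0\ \text{ for all }i,\qquad (A,[B_1\ \cdots\ B_L\ \ C])\ \text{ is controllable.}\tag{ND}
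\end{equation}

\section{Statistical moments of the multi-link NCS}

\subsection{Outages and rounds}

We look backward from an observation time, taken to be $0$. Link $i$ transmitted at distances $\tau_i,\ \tau_i+T_{i1},\ \tau_i+T_{i1}+T_{i2},\dots$ in the past. We call these its \emph{epochs}, and say that $T_{ik}$ is \emph{drawn} at the $k$th epoch. Let $\tau_i(t)$ be the distance from $t$ to the first epoch of link $i$ that exceeds $t$. Then $\tau(t)$ is a Markov process. We write $\av{\cdot}_\tau$ for expectation given $\tau(0)=\tau$, so that $\av{\cdot}=\int\av{\cdot}_\tau\pi(\tau)d\tau$.

Let $\hat\Phi(t)$ be the random matrix that maps $(y,1)$ just before time $-t$ to $(y,1)$ at time $0$. Resets of different links commute, so coinciding epochs cause no ambiguity. For a stopping time $\sigma$ of the timers,
\begin{equation}\label{markov}
\hat\Phi(\sigma+s)=\hat\Phi(\sigma)\hat\Phi'(s),
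\end{equation}
where, given the history up to $\sigma$, the primed process is a copy started from $\tau(\sigma)$.

The \emph{outage} $S\subseteq\cL$ is the system in which the links in $S$ never transmit. The other links are \emph{live}. In this system, $\tau$ and $\pi$ refer to the live links, and $\tau$ ranges over $\Omega_S=\prod_{i\notin S}\{s>0:\bar F_i(s)>0\}$. Listing $x$ and the live inputs first, we have
\begin{equation}\label{block}
\hat\Phi(t)=\begin{bmatrix}\Phi(t)&*\\0&I\end{bmatrix}.
\end{equation}
We write $\Phi_S$ for $\Phi$ when the outage needs to be named.

A \emph{round} lasts until every live link has transmitted. The rounds end at
\[
R_0=0,\qquad R_{k+1}=R_k+|\tau(R_k)|,\qquad |\tau|=\max_{i\notin S}\tau_i .
\]
For $S=\cL$, the set $\Omega_S$ is a point and we put $|\tau|=1$. Moments are propagated through one round by the following operator on matrix-valued functions $V$ on $\Omega_S$:
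\begin{equation}\label{op}
(\cM_S^\theta V)(\tau)=e^{-\theta|\tau|}\av{G\,V(\tau(R_1))\,G^\top}_\tau,\qquad G=\Phi(R_1)^{\otimes p/2}.
\end{equation}
The growth factor per round, discounted at rate $\theta$, is
\begin{equation}\label{rho}
\rho_S(\theta)=\limsup_{k\to\infty}\av{e^{-\theta R_k}\|\Phi_S(R_k)\|^p}^{1/k}.
\end{equation}
We put $\rho_S=\rho_S(\lambda_S)$, with $\rho_S=0$ if $\lambda_S=\infty$. The discount $\lambda_S$ is the rate at which the probability of the outage decays. A nonempty set $S$ is \emph{critical} if $\rho_S=1$.

\subsection{Conditions for bounded moments}

\begin{theorem}\label{t1}
Consider the system of Section II.
\begin{enumerate}
\item[(a)] If $\rho_S<1$ for every $S\subseteq\cL$, the moments of order $p$ are bounded. The converse holds under \eqref{nd}, provided that $\inf_{t\ge0}e^{\lambda_it}\bar F_i(t)>0$ for each link that belongs to a critical set. In particular, it holds under \eqref{nd} if there is no critical set.

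\item[(b)] Suppose that each link that is heavy or belongs to a critical set satisfies
\begin{equation}\label{rapid}
\av{T_i^qe^{\lambda_iT_i}}<\infty\quad\text{for all }q\ge0 .
\end{equation}
If $\rho_\emptyset<1$ and $\rho_S\le1$ for every $S$, the moments of order $p$ are bounded. The converse holds under \eqref{nd}.

\item[(c)] Let $\lambda_S<\infty$. Suppose that $\rho_{S'}<1$ for all $S'\supsetneq S$, or that the hypothesis of (b) holds and $\rho_{S'}\le1$ for all $S'\supsetneq S$. Then $\cM_S^{\lambda_S}$ is bounded on a weighted supremum-norm space, its square is compact, and its spectral radius is $\rho_S$.

Moreover, divide $\Omega_S\cap(0,j]^{L-|S|}$ into cells by the grid of mesh $1/j$. Form the finite matrix whose block $(\mathcal C,\mathcal C')$ is the average over $\tau\in\mathcal C$ of
\[
e^{-\lambda_S|\tau|}\av{\Phi(R_1)^{\otimes p};\ \tau(R_1)\in\mathcal C'}_\tau .
\]
Its spectral radius tends to $\rho_S$ as $j\to\infty$.
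\end{enumerate}
\end{theorem}

The test starts from $S=\cL$ and proceeds to smaller sets, stopping if an inequality fails. By (c), each number met along the way is a limit of spectral radii of finite matrices. For $L=1$ and $p=2$, the operator $\cM_\emptyset^0$ has finite rank, and its spectral radius is that of the second-moment block of the matrix used in \cite{ss17}. The condition on $S=\{1\}$ ensures that the expectations in that matrix, and the average over the timer, are finite.

Under \eqref{nd}, the theorem is a complete criterion, boundary cases included, for two families of networks. Part (a) covers every network whose links are phase-type, gamma with shape at least one, or have $\lambda_i=\infty$. Part (b) covers every network whose links are log-normal, Weibull with shape below one, or have $\lambda_i=\infty$. When there is no critical set, all laws allowed in Section II may be mixed, including Pareto laws of infinite variance.

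\subsection{Mean and second-order moments}

Let $A_S=A+\sum_{i\notin S}B_iK_i$ be the drift matrix when the live links are permanently connected.

\begin{theorem}\label{t2}
Under the sufficient conditions of Theorem \ref{t1}(a) or (b), $y(t)$ converges in distribution, together with its moments up to order $p$, to a limit that does not depend on $y(0)$. The matrix $A_\emptyset$ is invertible, and the limiting mean is
\begin{equation}\label{mean}
\bar y=(\bar x,K_1\bar x,\dots,K_L\bar x),\qquad \bar x=-A_\emptyset^{-1}\hat a .
\end{equation}
When these conditions hold with $p=2$, the limiting covariance is
\begin{equation}\label{cov}
\int_{\Omega_\emptyset}\big[(I-\cM_\emptyset^0)^{-1}H\big](\tau)\,\pi(\tau)\,d\tau ,
\end{equation}
where
\begin{equation}\label{H}
H(\tau)=\av{\int_0^{|\tau|}\Phi(s)Q_0\Phi(s)^\top ds+\sum_{i}\ \sum_{\substack{\text{epochs }s\le|\tau|\\ \text{of link }i}}\Phi(s^-)Q_i\Phi(s^-)^\top}_\tau .
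\end{equation}
Here $Q_0$ has $CC^\top+\sum_l(\hat c_l+D_l\bar x)(\hat c_l+D_l\bar x)^\top$ in its $x$ block, $Q_i$ has $\Sigma_i$ in its $u_i$ block, and their other blocks vanish.
\end{theorem}

The mean does not depend on the interval laws, as was observed for the one-link examples of \cite{ss17}.

\subsection{Control design for fast links}

Let $\cH$ be the set of heavy links, and let $\alpha_S$ be the largest real part of an eigenvalue of
\[
I\otimes A_S+A_S\otimes I+\sum_lD_l\otimes D_l .
\]

\begin{theorem}\label{t3}
Let $p=2$ and $T_i=\varepsilon T_i^0$, where the fixed laws of the $T_i^0$ are as in Section II.
\begin{enumerate}
\item[(a)] If $\alpha_S<0$ for every $S\subseteq\cH$, the second moments are bounded for all sufficiently small $\varepsilon$.
\item[(b)] If \eqref{nd} holds and $\alpha_S>0$ for some $S\subseteq\cH$, they are unbounded for all sufficiently small $\varepsilon$.
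\end{enumerate}
\end{theorem}

A fast-sampling result for one link appears in \cite{ahs09}. Theorem \ref{t3} shows that, with nondegenerate noise, a higher transmission rate cannot make up for an unstable outage of heavy links. The gains must tolerate the permanent failure of those links, which is the requirement studied in reliable control \cite{sil80}. For example, it is enough to find $P\succ0$ and $Y_i$ with
\[
AP+PA^\top+\sum_{i\notin S}(B_iY_i+Y_i^\top B_i^\top)+\sum_lD_lPD_l^\top\prec0\quad\text{for all }S\subseteq\cH ,
\]
and to take $K_i=Y_iP^{-1}$.

\section{Low-dimensional examples}

\subsection{A scalar plant with two links}

Let $p=2$ and $dx=(\hat a+ax+b_1u_1+b_2u_2)dt+c\,dw$, with gains $k_1,k_2$ and $a\ne0$. Then $\rho_{\{1,2\}}=e^{2a-\lambda_1-\lambda_2}$. Suppose this is below one. When link 2 is silent, each interval of link 1 multiplies the sampled state by an independent scalar, so
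\begin{equation}\label{scalar}
\rho_{\{2\}}=\av{e^{-\lambda_2T_1}\Big(e^{aT_1}+b_1k_1\frac{e^{aT_1}-1}{a}\Big)^2},
\end{equation}
and symmetrically for $\rho_{\{1\}}$. Only $\rho_\emptyset$ requires the operator \eqref{op}.

Take $a=-1$, $b_1k_1=2$, $b_2k_2=-3$, and nonzero noise on both channels. The open loop and the permanently connected loop are both stable. If both links are log-normal, then
\[
\rho_{\{2\}}=\av{(2-e^{-T_1})^2}>1 ,
\]
and the second moments are unbounded however short and regular the intervals are. If both links are gamma distributed with fixed shapes and small means, the second moments are bounded by Theorem \ref{t3}. Two networks can thus have the same mean intervals and coefficients of variation, and yet only one of them has bounded moments.

\subsection{A critical outage}

Integrators and undamped oscillators produce critical sets of heavy links. The moment assumption in Theorem \ref{t1}(b) cannot simply be dropped there. Take $L=1$, $p=2$, $B=C=I_2$, $K=-I_2$, no state-dependent noise, and let $A$ generate rotation at unit speed. Let $T=\varepsilon T^0$, where $T^0$ is Pareto with finite mean and infinite variance. Then $\rho_{\{1\}}=1$.

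In complex notation, an interval multiplies the sampled state by $m(T)=e^{\mathrm iT}+\mathrm i(e^{\mathrm iT}-1)$. This function is bounded and $|m(T)|^2=1-2T+O(T^2)$, so $\rho_\emptyset=\av{|m(T)|^2}<1$ for small $\varepsilon$. However, the disturbance accumulated since the last transmission gives $\av{|x(t)|^2}\ge2\av{\min(\tau,t)}\to\infty$. The eigenvalue conditions of \cite{ss17} hold in this example, so they too need an additional assumption.

\section{Conclusion}

We obtained conditions for bounded even moments of a linear NCS with any number of independent stationary renewal links, together with its steady-state mean and covariance. With nondegenerate noise the conditions are necessary and sufficient whenever no set of links is critical, and also in the critical cases of Theorem \ref{t1}. For fast links, apart from the boundary $\max_{S\subseteq\cH}\alpha_S=0$, they reduce to stability of the continuous loop under failures of the heavy links.

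Critical sets with other tails are not settled here. The main example is an integrator controlled over several links with power-law intervals. Dependent links are another natural case to study.

\appendix

\subsection{Estimates over one round}

Fix an outage $S$ and finite numbers $\nu_i\ge0$ with $\av{T_ie^{\nu_iT_i}}<\infty$. Put $\nu_S=\sum_{i\in S}\nu_i$ and $\nu\cdot\tau=\sum_{i\notin S}\nu_i\tau_i$. The symbol $\lesssim$ hides constants independent of $t$, $\tau$ and $k$. Define
\[
W(t)=e^{-\nu_St+\nu\cdot\tau(t)-\nu\cdot\tau},\qquad X(t)=W(t)\|\hat\Phi(t)\|^p .
\]
Equivalently, $W(t)$ is $e^{-\nu_\cL t}$ times a factor $e^{\nu_iT}$ for each interval $T$ drawn by a live link $i$ in $[0,t]$. Thus $W$ is multiplicative and $X$ is submultiplicative under the shift \eqref{markov}. While a live link $j$ is silent, both evolve as in the outage $S\cup\{j\}$.

Let $N(t)$ be the number of epochs in $[0,t]$. By the usual moment bound for linear stochastic equations, the expectation of $X(s)$ given all the epochs is, for $s\le t$, at most
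\[
Y(t)=c^{1+t+N(t)}\prod_{T\text{ drawn in }[0,t]}e^{\nu_iT}
\]
for a constant $c\ge1$. There is a constant $c'$ such that
\begin{equation}\label{local}
\av{2^{N(t)}Y(t)}_\tau\le (c')^{1+t},\qquad \av{W(t)}_\tau\lesssim1 .
\end{equation}
Both expectations factor over the links. If link $i$ has $k\ge1$ epochs in $[0,t]$, its first $k-1$ intervals sum to at most $t$. For any $b>0$, this case contributes at most
\[
(2c)^ke^{bt}\av{e^{\nu_iT_i}}\av{e^{(\nu_i-b)T_i}}^{k-1}
\]
to the first expectation, and this is summable in $k$ for large $b$. In the second, the factor of link $i$ is at most one if $\tau_i>t$. Otherwise its expectation is $\lesssim\sum_{m\ge0}\av{e^{\nu_iT_i};T_i>m}<\infty$, because the expected number of epochs in a unit interval is uniformly bounded.

We say that $S$ has \emph{growth $d$} if, in the outage $S$,
\[
\av{X(t)}_\tau\lesssim(1+t)^d\quad\text{for all }t\ge0,\ \tau\in\Omega_S .
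\]
We call $S$ \emph{admissible of degree $d$} if, for every $j\notin S$, the set $S\cup\{j\}$ has growth $d$ and $\av{T_j^{2d+1}e^{\nu_jT_j}}<\infty$. The set $\cL$ is admissible of degree $0$.

For an admissible $S$, choose a nondecreasing function $\ell\ge1$ that tends to infinity so slowly that $\ell(t+1)\le2\ell(t)$ and $\av{(1+T_i)^{2d+1}\ell(T_i)e^{\nu_iT_i}}<\infty$ for all live $i$. Put
\[
v(t)=(1+t)^d\ell(t),\qquad \omega(\tau)=e^{\nu\cdot\tau}v(|\tau|).
\]
Then $\int\omega\pi\,d\tau<\infty$. Let $\cB$ be the Banach space of Borel matrix-valued functions with $\|V\|_\omega=\sup_\tau\|V(\tau)\|/\omega(\tau)<\infty$. The same symbol denotes the operator norm on $\cB$, and $\spr$ denotes spectral radius.

\begin{lemma}\label{l1}
Let $S$ be admissible of degree $d$, and let $\cM=\cM_S^{\nu_S}$. Then
\begin{align}
\av{X(t)}_\tau&\lesssim(1+t)^d\qquad\text{for }0\le t\le|\tau|,\label{inround}\\
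\|\cM V(\tau)\|&\lesssim e^{\nu\cdot\tau}(1+|\tau|)^d\|V\|_\omega .\label{smooth}
\end{align}
If $S\ne\cL$, then $\cM$ is a norm limit of integral operators whose kernels are bounded and have bounded support.
\end{lemma}

\begin{proof}
For $S=\cL$, use \eqref{local}. Otherwise write $R=|\tau|=\tau_j$. Link $j$ is silent on $[0,R)$, so \eqref{inround} for $t<R$ follows from the growth of $S\cup\{j\}$. Its reset at $R$ costs only a constant factor.

We next show that, for a live link $i$ and a nondecreasing $\varphi\ge0$,
\begin{equation}\label{key}
\av{X(R)\varphi(\tau_i(R))}_\tau\lesssim(1+R)^d\av{(2+T_i)(1+T_i)^de^{\nu_iT_i}\varphi(T_i)} .
\end{equation}
Among the epochs $s\le R$ of link $i$, exactly one draws an interval $T>R-s$, and then $\tau_i(R)\le T$. At each epoch, the interval $T$ is independent of $s$ and of $X^-(s)=e^{-\nu_iT}X(s)$. If $T>R-s$, link $i$ is silent on $(s,R]$. The growth of $S\cup\{i\}$ then bounds the conditional expectation of the shifted factor $X'(R-s)$ by a constant times $(1+T)^d$. Hence the left side of \eqref{key} is
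\[
\lesssim\av{\sum_{s\le R}X^-(s)h(R-s)}_\tau,\qquad h(r)=\av{(1+T_i)^de^{\nu_iT_i}\varphi(T_i);\ T_i>r},
\]
where the sum is over the epochs of link $i$. For an integer $0\le m<R$, the Markov property at $m$, \eqref{local} and \eqref{inround} give
\begin{equation}\label{unit}
\av{\sum_{m<s\le m+1}X^-(s)}_\tau\lesssim\av{X(m)}_\tau\lesssim(1+R)^d .
\end{equation}
On this interval $h(R-s)\le h(R-m-1)$. At most $2+T_i$ of these integers satisfy $R-m-1<T_i$, so summing over $m$ proves \eqref{key}.

By definition,
\[
\|\cM V(\tau)\|\le\|V\|_\omega\,e^{\nu\cdot\tau}\av{X(R)v(|\tau(R)|)}_\tau .
\]
Since $v(|\tau(R)|)\le\sum_iv(\tau_i(R))$, taking $\varphi=v$ gives \eqref{smooth}.

Now restrict the expectation in \eqref{op} in three steps. First require $|\tau|\le M$ and $|\tau(R)|\le M$. The error in norm tends to zero as $M\to\infty$, by \eqref{smooth}, by $\ell\to\infty$, and by \eqref{key} with $\varphi=v1_{(M,\infty)}$. Next require $N(R)\le M'$. For fixed $M$, the error is $O(2^{-M'})$ by \eqref{local}. On the remaining event $Y(R)$ is bounded. Finally require $f_i(T)\le M''$ for every interval $T$ drawn by each link $i$ in $[0,R]$. For fixed $M$ and $M'$, the error is $O(\sum_i\mathbb P(f_i(T_i)>M''))$, which tends to zero.

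If link $i$ has $k$ epochs in $[0,R]$, then $k\ge1$ and $\tau_i(R)$ is a translate of $T_{ik}$ given the earlier intervals. Since the links are independent, $\tau(R)$ has density at most $(M'M'')^{L-|S|}$ on the retained event. The conditional expectation of $\|G\|^2$ is also bounded there. The restricted operator therefore has a bounded kernel with bounded support.
\end{proof}

\subsection{Spectral properties}

\begin{lemma}\label{l2}
Let $S$ be admissible and $\theta\ge\nu_S$.
\begin{enumerate}
\item[(i)] Let $g:\Omega_S\to(0,1]$ be Borel and $z>0$. If
\[
a_k:=\av{e^{-\theta R_k}\|\Phi(R_k)\|^pg(\tau(R_k))}=o(z^k),
\]
then $\spr\cM_S^\theta<z$.
\item[(ii)] The square of $\cM_S^\theta$ is compact, and $\spr\cM_S^\theta=\rho_S(\theta)$. This function of $\theta$ is continuous on $[\nu_S,\infty)$ and tends to zero at infinity.
\item[(iii)] The matrices of Theorem \ref{t1}(c), with $\theta$ in place of $\lambda_S$, have spectral radii converging to $\rho_S(\theta)$.
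\end{enumerate}
\end{lemma}

\begin{proof}
For $S=\cL$, the operator is the matrix $e^{-\theta}\av{\Phi(1)^{\otimes p}}$ and the assertions are elementary. Let $S\ne\cL$ and $\cM=\cM_S^\theta$. This operator is $\cM_S^{\nu_S}$ followed by multiplication by $\chi_\theta=e^{-(\theta-\nu_S)|\tau|}$, so it also has the approximation property of Lemma \ref{l1}. Dominated convergence for the approximating operators shows that
\begin{equation}\label{ui}
\|\cM\chi_j\|_\omega\to0\quad\text{whenever }|\chi_j|\le1\text{ and }\chi_j\to0\text{ pointwise.}
\end{equation}
Apply this to the indicators of $\{\pi<\delta\}$, and approximate $\cM$ by a bounded kernel on the complement. For each $\gamma>0$ we obtain a constant $c_\gamma$ with
\begin{equation}\label{ly}
\|\cM V\|_\omega\le\gamma\|V\|_\omega+c_\gamma\int\|V\|\pi\,d\tau .
\end{equation}

(i) Dividing $\cM$ by $z$, we may take $z=1$. By \eqref{ui}, choose $\Lambda=\{g\ge\delta,\ \omega\le1/\delta\}$ so that $\mathcal R=\cM1_{\Lambda^c}$ has norm at most $1/2$. Then
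\[
\cM^k=\mathcal R^k+\sum_{j=1}^k\cM^j1_\Lambda\mathcal R^{k-j}.
\]
If $\|V\|_\omega\le1$, then $\|1_\Lambda V\|\le\delta^{-2}g$, and so $\int\|\cM^j1_\Lambda V\|\pi\,d\tau\le\delta^{-2}a_j$. Consequently
\[
\sup_{\|V\|_\omega\le1}\int\|\cM^kV\|\pi\,d\tau\lesssim2^{-k}+\sum_{j=1}^ka_j2^{j-k}\longrightarrow0 .
\]
Now \eqref{ly} gives $\|\cM^{k+1}\|_\omega\le\frac12\|\cM^k\|_\omega+o(1)$. Thus $\|\cM^k\|_\omega\to0$ and $\spr\cM<1$.

(ii) An operator $Q$ with a bounded kernel of bounded support is compact from $\cB$ to $L^2(\Omega_S)$, since it is Hilbert--Schmidt on $L^2$ of a bounded set. It is also bounded from $L^2(\Omega_S)$ to $\cB$. Hence $Q^2$ is compact on $\cB$, and so is $\cM^2$.

Taking $g=1$ in (i) gives $\spr\cM\le\rho_S(\theta)$. The reverse inequality holds because the expectation in \eqref{rho} equals $\int\tr(\cM^kI)\pi\,d\tau\lesssim\|\cM^k\|_\omega$.

The operator $\cM_S^{\nu_S}\chi_\theta$ has the same spectral radius as $\cM$ and also has compact square. By \eqref{ui}, it is norm continuous in $\theta$ and tends to zero at infinity. The spectral radius is continuous on compact operators, which proves (ii).

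(iii) Let $P_j$ average over the cells and vanish outside them. The finite matrix represents $P_j\cM P_j$, whose spectral radius is that of $\cM_j=\cM P_j$. The $P_j$ are uniformly bounded on $\cB$ and converge strongly to the identity on $L^2$. The mapping properties in (ii) give $\|Q(P_j-I)Q\|_\omega\to0$, and therefore $\|\cM(P_j-I)\cM\|_\omega\to0$. It follows that
\[
\sup_j\|\cM_j\|_\omega<\infty,\qquad\|(\cM_j-\cM)\cM\|_\omega\to0,\qquad\|(\cM_j-\cM)\cM_j\|_\omega\to0 .
\]
Under these three conditions, every limit of spectral values of $\cM_j$ is a spectral value of $\cM$, and every nonzero isolated spectral value of $\cM$ is such a limit \cite[Ch.~2]{all01}. All nonzero spectral values of $\cM$ are isolated, so (iii) follows.
\end{proof}

\subsection{Induction over outages}

\begin{lemma}\label{l3}
Let $S$ be admissible of degree $d$. If $\rho_S(\nu_S)<1$, then $S$ has growth $2d$. If $\rho_S(\nu_S)=1$, then $S$ has growth $d'$ for some finite $d'$.
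\end{lemma}

\begin{proof}
Write
\[
\hat\Phi(t)=I+\sum_{k\ge0}\Delta_k(t),\qquad\Delta_k(t)=\hat\Phi(R_{k+1}\wedge t)-\hat\Phi(R_k\wedge t).
\]
On $\{R_k\le t\}$ we have $\Delta_k(t)=\hat\Phi(R_k)(\hat\Phi'-I)$, where $\hat\Phi'$ covers at most one round. The lower rows of $\hat\Phi'-I$ vanish by \eqref{block}, so
\begin{equation}\label{delta}
\|\Delta_k(t)\|\lesssim\|\Phi(R_k)\|\,\|\hat\Phi'\| .
\end{equation}
Use the second bound in \eqref{local} after $R_{k+1}\wedge t$, and \eqref{inround} between $R_k$ and $R_{k+1}\wedge t$. Minkowski's inequality gives
\begin{equation}\label{mink}
\av{X(t)}_\tau^{1/p}\lesssim1+(1+t)^{d/p}\sum_{k\ge0}e_k^{1/p},\qquad e_k=\av{W(R_k)\|\Phi(R_k)\|^p;\ R_k\le t}_\tau .
\end{equation}
Let $\cM=\cM_S^{\nu_S}$ and $V_0(\tau)=e^{\nu\cdot\tau}I$. For $k\ge1$, we have $e_k=0$ if $|\tau|>t$. Otherwise \eqref{smooth} gives
\[
e_k\le e^{-\nu\cdot\tau}\tr(\cM^kV_0)(\tau)\lesssim(1+t)^d\|\cM^{k-1}\|_\omega .
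\]
If $\spr\cM<1$, the series in \eqref{mink} converges geometrically, and $S$ has growth $2d$.

If $\spr\cM=1$, then $\|\cM^k\|_\omega$ grows at most polynomially, because $\cM^2$ is compact. For $S\ne\cL$, the event $R_k\le t$ forces $N(t)\ge k$, so $e_k\le2^{-k}(c')^{1+t}$ by \eqref{local}. For $S=\cL$, $e_k=0$ when $k>t$. In either case the terms with $k$ above a suitable multiple of $1+t$ have a bounded sum. The remaining sum is polynomial in $t$.
\end{proof}

\begin{lemma}\label{l4}
Suppose that either (1) $\rho_{S'}<1$ for all $S'\supsetneq S$, or (2) the hypothesis of Theorem \ref{t1}(b) holds and $\rho_{S'}\le1$ for all $S'\supsetneq S$. Then $S$ is admissible for some choice of $\nu_i\le\lambda_i$.
\end{lemma}

\begin{proof}
Put $\nu_i=\lambda_i$ for the heavy links and, in case (2), for the links in critical sets. For the other links take finite $\nu_i<\lambda_i$, and let these increase toward $\lambda_i$. Then $\av{T_ie^{\nu_iT_i}}<\infty$ for all links. In case (2), this holds with every power of $T_i$.

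We show by downward induction that each $U\supseteq S$ is admissible for all $\nu$ close enough to $\lambda$, with degree $0$ in case (1). This is true for $U=\cL$. Suppose it holds for each $U'=U\cup\{j\}$ with $j\notin U$. If $U'$ is critical, we are in case (2) and $\rho_{U'}(\nu_{U'})=1$, so $U'$ has polynomial growth by Lemma \ref{l3}. Otherwise $\rho_{U'}<1$. Apply Lemma \ref{l2}(ii) with one fixed admissible choice of $\nu$. It shows that $\rho_{U'}(\nu_{U'})<1$ for all $\nu$ close enough to $\lambda$. Lemma \ref{l3} again gives polynomial growth, of degree $0$ in case (1). Hence $U$ is admissible.
\end{proof}

Lemmas \ref{l2} and \ref{l4} prove Theorem \ref{t1}(c).

\subsection{Sufficiency in Theorem \ref{t1}, and proof of Theorem \ref{t2}}

By Lemmas \ref{l2} and \ref{l4}, the empty set is admissible and $\cM=\cM_\emptyset^0$ has spectral radius below one. Put $Z_k=\|\Phi(R_k)\|^p\omega(\tau(R_k))$. Then $\av{Z_k}\lesssim\|\cM^k\|_\omega$ decays geometrically.

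For $S=\emptyset$ we have $W(s)\ge e^{-\nu\cdot\tau}$. By \eqref{inround} and \eqref{delta}, the conditional expectation of $\|\Delta_k(t)\|^p$ given the history up to $R_k$ is therefore $\lesssim Z_k$, for all $t\in[0,\infty]$. Since $R_{k+1}$ is determined by that history,
\[
\av{\|\Delta_k(t)-\Delta_k(\infty)\|^p}\lesssim\av{Z_k;\ R_{k+1}>t}\longrightarrow0\quad\text{as }t\to\infty .
\]
Thus $\hat\Phi(t)$ is bounded in $L^p$ and converges in $L^p$ to $\lim_k\hat\Phi(R_k)$. The block $\Phi$ of this limit is zero. By stationarity, $(y(t),1)$ has the law of $\hat\Phi(t)(y(0),1)$. This proves boundedness, and convergence to a limit independent of $y(0)$.

Suppose $A_\emptyset x=0$ with $x\ne0$. The conditional expectation of $\Phi(R_k)$ given the epochs then fixes $(x,K_1x,\dots,K_Lx)$. This gives $\av{\|\Phi(R_k)\|^p}\ge1$, contrary to $\rho_\emptyset<1$. So $A_\emptyset$ is invertible. If the system starts at $\bar y$, its conditional mean given the epochs remains $\bar y$, which proves \eqref{mean}.

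Let $\zeta_j$ be the deviation from $\bar y$ produced during round $j+1$ when that round starts at $\bar y$. The limiting deviation is $\sum_j\Phi(R_j)\zeta_j$. Given the epochs, $\zeta_j$ is centered and independent of the noise in the other rounds, so the terms of this sum are uncorrelated. It\^o's formula gives $\av{\zeta_0\zeta_0^\top}_\tau=H(\tau)$, and $H\in\cB$ by \eqref{inround}. The covariance given $\tau$ is therefore $\sum_j\cM^jH(\tau)$, which proves \eqref{cov}. \hfill$\square$

\subsection{Necessity in Theorem \ref{t1}}

Assume \eqref{nd} and that the moments are bounded. For the full network, let $\Gamma(t)$ be the random matrix inside the expectation in \eqref{H}, with $|\tau|$ replaced by $t$ and only $CC^\top$ retained in $Q_0$. Given the epochs and the scalar processes $w_l$, this is the covariance of the state after running for time $t$. Jensen's inequality gives $\av{(\tr\Gamma(t))^{p/2}}\le\av{|y(t)|^p}$. Hence the increasing limit $\Gamma=\Gamma(\infty)$ satisfies
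\begin{equation}\label{gamma}
\av{(\tr\Gamma)^{p/2}}<\infty .
\end{equation}

We claim that $\av{\Gamma(R_2)/(1+\tr\Gamma(R_2))}_\tau$ is positive definite for every $\tau$. Let $E_x$ and $E_i$ embed $x$ and $u_i$ in $y$, and let $A_y$ be the drift matrix of $y$. Suppose $\xi$ is a null vector. Almost surely, $\xi^\top\Phi(s^-)E_i=0$ at each epoch $s\le R_2$ of link $i$, and $\xi^\top\Phi(s)E_xC=0$ for almost every $s\le R_2$. Averaging over the Wiener processes gives the same identities for the system with all $D_l=0$.

The reset matrix of link $i$ is $I+E_i(K_iE_x^\top-E_i^\top)$. In the averaged system, $\xi^\top\Phi(s)$ therefore has no jumps and equals $\xi^\top e^{A_ys}$ on $[0,R_2]$. The second epoch of link $i$ is at most $R_2$ and has a density, so the analytic function $\xi^\top e^{A_ys}E_i$ vanishes identically. Its value at zero gives $\xi^\top E_i=0$, and its derivative gives $\xi^\top E_xe^{As}B_i=0$. Likewise $\xi^\top E_xe^{As}C=0$. Controllability forces $\xi=0$, proving the claim.

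Let $g(\tau)\in(0,1]$ be the smallest eigenvalue of this matrix, raised to the power $p/2$. At a stopping time $\sigma$ of the timers, $\Gamma-\Gamma(\sigma)=\Phi(\sigma)\Gamma'\Phi(\sigma)^\top$. Conditional Jensen's inequality gives
\[
\av{\big(\tr(\Gamma-\Gamma(\sigma))\big)^{p/2}}\ge\av{\|\Phi_\emptyset(\sigma)\|^pg(\tau(\sigma))}.
\]
Let $\lambda_S<\infty$, and suppose $\sigma$ depends only on the links outside $S$. Keep only the event that $\sigma<\tau_i<\sigma+1$ for all $i\in S$. On this event $\Phi_S(\sigma)$ is a submatrix of $\Phi_\emptyset(\sigma)$. Integrating out the independent timers in $S$, we obtain
\begin{equation}\label{lower}
\av{\big(\tr(\Gamma-\Gamma(\sigma))\big)^{p/2}}\ge\av{\|\Phi_S(\sigma)\|^pg_S(\tau(\sigma))\prod_{i\in S}\frac{\bar F_i(\sigma+1)}{\av{T_i}}},
\end{equation}
where $g_S>0$ is the integral of $g$ over $(0,1)^S$ in the timers of $S$.

Suppose the inequalities in (a), or those in (b), fail, and choose a maximal set $S$ for which one fails. Then $\lambda_S<\infty$, and $S$ is admissible by Lemma \ref{l4}. There is a $\theta\ge\lambda_S$ such that
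\[
\rho_S(\theta)\ge1\qquad\text{and}\qquad\prod_{i\in S}\bar F_i(t+1)\gtrsim e^{-\theta t}.
\]
Indeed, if $\rho_S>1$, take $\theta$ slightly above $\lambda_S$ and use Lemma \ref{l2}(ii). If $\rho_S=1$, then either $S$ is empty or we are in (a) and $S$ is critical. In both cases $\theta=\lambda_S$ works.

Apply \eqref{lower} at the ends $\sigma=R_k$ of the rounds of the outage $S$. The left side tends to zero by \eqref{gamma} and dominated convergence. Lemma \ref{l2}(i), with $z=1$, now gives $\rho_S(\theta)<1$, a contradiction. \hfill$\square$

\subsection{Proof of Theorem \ref{t3}}

In this subsection the hidden constants are also independent of small $\varepsilon$. We begin with two consequences of Gronwall's inequality, both conditional on the epochs.

First, each held input is an initial input or a past value of $K_ix$ plus one noise term. Hence there is a $\kappa>0$, independent of the epochs and of $S$, such that
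\begin{equation}\label{gron}
\av{\|\hat\Phi(t)\|^2\mid\text{epochs}}\lesssim e^{\kappa t}.
\end{equation}

Second, fix $t_0>0$. Let $\Psi$ be the transition matrix over $[-t_0,0]$ of $dx=A_Sx\,dt+\sum_lD_lx\,dw_l$, and define
\[
\Phi^\circ(t_0):(x,u)\mapsto\big(\Psi x,(K_i\Psi x)_{i\notin S}\big).
\]
Let $\mathcal E$ be the event that all intervals drawn in $[0,t_0]$ are at most $\delta$. For $|\tau|\le\delta$, uniformly on $\mathcal E$,
\begin{equation}\label{avg}
\av{\|\Phi(t_0)-\Phi^\circ(t_0)\|^2\mid\text{epochs}}\to0\quad\text{as }\delta\to0 .
\end{equation}
Indeed, in the homogeneous system described by $\Phi$, after an initial period of length $\delta$ each live input equals $K_ix$ at a time at most $\delta$ earlier. The mean square of an increment of $x$ over such a time is $O(\delta)$, so Gronwall's inequality applies to the difference of the two solutions.

The expected number of epochs in $[0,t_0]$ is $O(1/\varepsilon)$, and $\mathbb P(T_i^0>\delta/\varepsilon)=o(\varepsilon)$. Thus, for fixed $t_0$ and $\delta$, $\mathbb P(\mathcal E^c)\to0$ as $\varepsilon\to0$, uniformly in $\tau$.

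\emph{Part (a).} Put $\nu_i=\kappa$ for light links and $\nu_i=0$ for heavy ones. The proof of the second bound in \eqref{local}, applied to the unscaled intervals, gives $\av{e^{2\nu_i(\tau_i(t)-\tau_i)}}_\tau\lesssim1$. We prove by downward induction that every $S$ has growth $0$, uniformly in small $\varepsilon$.

If $S$ contains a light link, this follows from \eqref{gron}, since $\nu_S\ge\kappa$. If $S=\cL=\cH$, it follows from $\alpha_\cL<0$ and Lemma \ref{l3}. It remains to treat $S\subseteq\cH$ with $S\ne\cL$, assuming the claim for larger sets.

Then \eqref{inround} holds uniformly with $d=0$. The bound \eqref{unit} holds with right side $1/\varepsilon$. To see this, use \eqref{gron} on the unit interval. There the factor of link $i$ in the shifted $X^-$ is at most one, the other factors have bounded expectations, and link $i$ has $O(1/\varepsilon)$ epochs on average. The proof of \eqref{key}, with $\varphi=1_{(\delta,\infty)}$ and $R=|\tau|$, now gives
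\begin{equation}\label{fast}
\av{X(R);\ |\tau(R)|>\delta}_\tau\lesssim\frac1\varepsilon\sum_{i\notin S}\av{(2+T_i)e^{\nu_iT_i};\ T_i>\delta}.
\end{equation}
For fixed $\delta$, the right side tends to zero with $\varepsilon$. This follows by dominated convergence, since it is at most $(1+2/\delta)\sum_i\av{T_i^0e^{\varepsilon\nu_iT_i^0};\ T_i^0>\delta/\varepsilon}$.

Let $\beta(\tau)=\av{W(t_0)\|\Phi(t_0)\|^2}_\tau$. For fixed $t_0$, it is bounded uniformly in $\tau$ and $\varepsilon$. Since $\alpha_S<0$, we have $\av{\|\Phi^\circ(t_0)\|^2}\to0$ as $t_0\to\infty$. Use \eqref{avg} on $\mathcal E$, where $W(t_0)\le e^{L\kappa\delta}$, and use \eqref{gron} and Cauchy--Schwarz on $\mathcal E^c$. Then $\sup_{|\tau|\le\delta}\beta(\tau)$ can be made arbitrarily small by choosing $t_0$ large, then $\delta$ small, and then $\varepsilon$ small. With \eqref{inround} and \eqref{fast}, these choices give
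\[
\av{W(R+t_0)\|\Phi(R+t_0)\|^2}_\tau\le\av{X(R)\beta(\tau(R))}_\tau\le\tfrac12\quad\text{for all }\tau .
\]
Also $\av{X(t)}_\tau\lesssim1$ for $t\le R+t_0$. Repeat the derivation of \eqref{mink} with rounds of length $|\tau|+t_0$. Now $d=0$ and $e_k\lesssim2^{-k}$, so $S$ has growth $0$ uniformly. This completes the induction. For $S=\emptyset$ it yields
\[
\sup_t\av{\|\hat\Phi(t)\|^2}\lesssim\int e^{\nu\cdot\tau}\pi(\tau)\,d\tau<\infty .
\]

\emph{Part (b).} Suppose the moments are bounded for some small $\varepsilon$. The links in $S$ are heavy, so \eqref{lower} with $\sigma=k$ shows that
\[
b_k=\av{\|\Phi_S(k)\|^2g_S(\tau(k))}
\]
grows more slowly than every exponential. For $S=\cL$ this already contradicts $\alpha_S>0$.

Otherwise, for $\delta<1/2$ and $\varepsilon$ small enough, choose $\Lambda\subseteq\{|\tau|\le\delta\}$ of $\pi$-measure at least $1-\delta$ on which $g_S$ is bounded below. On bounded functions on $\Lambda$, with the supremum norm, define
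\[
\mathcal UV(\tau)=\av{\Phi(1)V(\tau(1))\Phi(1)^\top;\ \tau(1)\in\Lambda}_\tau,\qquad\mathcal U^\circ V=\av{\Phi^\circ(1)\bar V\Phi^\circ(1)^\top},
\]
where $\bar V$ is the $\pi$-average of $V$ over $\Lambda$.

For a renewal process whose intervals have a density and finite mean, the residual lifetime converges in total variation to its stationary law \cite[Sec.~VII.1]{asm03}. On the unscaled clock, each live link runs for a time at least $1/(2\varepsilon)$ between its first epoch and $t=1$. The law of $\tau(1)$ is therefore close to $\pi$, uniformly over $\tau\in\Lambda$. Together with \eqref{gron} and \eqref{avg}, this makes $\|\mathcal U-\mathcal U^\circ\|$ arbitrarily small when $\delta$, and then $\varepsilon$, are small.

The operator $\mathcal U^\circ$ is a norm-one projection onto the constants followed by a fixed matrix of spectral radius $e^{\alpha_S}>1$. Take a small circle, outside the unit disk, around an eigenvalue of that modulus. On it the resolvent of $\mathcal U^\circ$ is bounded independently of $\delta$, $\varepsilon$ and $\Lambda$. The corresponding spectral projection stays nonzero under small perturbations, so $\spr\mathcal U>1$.

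On the other hand, closeness to $\mathcal U^\circ$ gives
\[
\|\mathcal UV\|_\infty\le\tfrac12\|V\|_\infty+c\int_\Lambda\|V\|\pi\,d\tau ,
\]
while $\int_\Lambda\|\mathcal U^kV\|\pi\,d\tau\le b_k\|V\|_\infty/\inf_\Lambda g_S$. Hence $\|\mathcal U^k\|$ grows more slowly than every exponential, and $\spr\mathcal U\le1$. This contradiction proves (b). \hfill$\square$

\end{document}
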